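# Learning Large-Scale Monotone Poisson DAG Models in Subquadratic Time from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a Poisson directed acyclic graphical (DAG) model with $p$ nodes, at most $d$ parents per node, and unknown nonparametric link functions. Park and Raskutti recover a causal ordering from order $(\log p)^{5+d_m}$ samples, given the moralized graph, whose maximum degree is $d_m$. We dispense with that graph and weaken their regularity conditions. If every link is monotone in each parent, then for fixed $d$ we recover an ordering and all edges from $O(\log p)$ samples in $O(p^{2-c})$ operations, for a constant $c>0$. No faithfulness, incoherence or genericity assumption is needed. For general links the time is $O(p^{\ell+1-c})$, where $\ell\le d$ is a quantity we call the sign order. We also prove that order $\log p$ samples are necessary, and that statistical query algorithms of constant tolerance need order $p^{\ell}$ queries.

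## 1 Introduction

Count data with far more variables than observations are common in genomics and neuroscience, and DAG models describe which variables drive which. Park and Raskutti [1] introduced Poisson DAG models, in which each variable is conditionally Poisson with a rate given by an unknown link function of its parents. A variable stays overdispersed until all its parents have been conditioned on, and their OverDispersion Scoring (ODS) algorithm uses this to order the nodes. Their main result [1, Theorem 4.2] bounds the probability of a wrong ordering from $n$ samples by

$$C_1\exp\big(-C_2n^{1/(5+d_m)}+C_3\log\max\{n,p\}\big).$$

Three issues remain: (1) the proof takes the true moralized graph as given; (2) the required sample size is $(\log p)^{5+d_m}$, and one node with many children makes $d_m$ large; (3) replacing the moralized graph by a search over all parent sets takes time of order $p^{d+1}$.

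Later work addresses these issues mainly for log-linear links. Under incoherence conditions, the moralized graph can then be estimated by $\ell_1$-regularized regression [2], and Park and Park [3] recover the DAG from order $d^2\log^9p$ samples in time $O(np^3)$. Deng et al. [4] analyze global minimizers of a penalized likelihood with $n$ polynomial in $p$. For nonparametric discrete models, Gao and Aragam [5] analyze a greedy search under the assumption that it never prefers a variable outside the Markov boundary. Other guarantees for sparse DAGs, such as [6, 7], search over all conditioning sets of a given size. For undirected models, Bresler [8] avoids exhaustive search and learns bounded-degree Ising models in nearly quadratic time. The extension to interactions of order $r$ takes time $p^r$ [9], and moralization creates interactions of order $d+1$.

In this paper we address all three issues without a parametric form for the links. Section 3 shows that if a set of parents of a node is incomplete, then a missing parent lies in a short list that can be computed from low-dimensional marginals. The length of the list does not depend on $p$. Section 4 combines this with overdispersion scoring to give our main result, and Section 5 gives lower bounds. To our knowledge, this is the first guarantee for nonparametric monotone Poisson DAG models with logarithmic sample size and a time exponent bounded independently of $d$.

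Several ingredients come from earlier work. Overdispersion scoring is from [1], and the averaged gap condition is from [3]. Using entropy to bound the number of informative variables follows [8, 9]. Monotone functions of few variables are easy to learn when the inputs are independent [10]. Dependent inputs are treated in [11] for randomly perturbed Markov random fields, and our sign order plays a role similar to the leap of [12]. We compute interventional laws from observational ones by Robins's formula [13], whose use for testing graph structure appears in [14]. Reweighting was also used as a heuristic for exposing parents in [15]. The bucketing step is in the spirit of algorithms for the light bulb problem [16], and the query lower bound adapts the parity argument of [17].

## 2 Poisson DAG Models

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$ in which each node has at most $d\ge1$ parents. The number of children is unrestricted. Write $\mathrm{Pa}(j)$ for the parents of $j$ and $\mathrm{Nd}(j)$ for its non-descendants, excluding $j$. For $S\subset V$, put $\mathrm{Fa}(S)=S\cup\bigcup_{s\in S}\mathrm{Pa}(s)$. A *causal ordering* lists every node after its parents. A Poisson DAG model is a law

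$$\mathbb P(X=x)=\prod_{j\in V}f_j(x_j\mid x_{\mathrm{Pa}(j)}),\tag{1}$$

where $f_j(\cdot\mid x_{\mathrm{Pa}(j)})$ is the Poisson mass function with rate $g_j(x_{\mathrm{Pa}(j)})$. We also write $g_j$ for the random variable $g_j(X_{\mathrm{Pa}(j)})$.

**Definition 2.1.** The link $g_j$ has *sign order at most $\ell$* if each $k\in\mathrm{Pa}(j)$ has a set $T_k\subset\mathrm{Pa}(j)\setminus\{k\}$ with $|T_k|\le\ell-1$ and the following property. For all counts $a,a'$ and every fixed $x_{T_k}$, the difference

$$g_j(x_k=a,\,\cdot\,)-g_j(x_k=a',\,\cdot\,)$$

does not take both positive and negative values as the remaining parents vary.

A link that is monotone in each parent has sign order one, as in qualitative probabilistic networks [18]. Some parents may raise the rate and others lower it, and the directions need not be known. Every link $\psi(\sum_kh_k(x_k))$ with monotone $\psi$ and arbitrary $h_k$ also has sign order one. This includes the log-linear links of [1, 2, 3]. Every link has sign order at most $d$.

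For $R\subset V$, the *interventional law* $\mathbb P^{x_R}$ is obtained from (1) by replacing the factor of each $s\in R$ with a point mass at $x_s$. These laws appear only in the analysis. All data are observational.

## 3 Identifiability of a Missing Parent

A three-node example shows why monotonicity alone does not make parents easy to see. Let $X_1\sim\mathrm{Poisson}(1)$ and $I=\mathbf 1(X_1>0)$. Put $g_2=\lambda_I$ and $g_3=1+\mathbf 1(X_2>I)$, with $\lambda_0,\lambda_1$ chosen so that $\mathbb P(X_2>I\mid X_1)=1/2$. All links are monotone, yet $X_3$ is independent of its parent $X_1$.

The last parent in the ordering, here $X_2$, has no indirect path to cancel its effect. Once it is found, we would like to hold it fixed and look for the next one. In a larger graph, conditioning on it can make its own parents dependent and create a new cancellation. Intervening on it does not. An intervention on $S$ reweights the data by a function of $X_{\mathrm{Fa}(S)}$, so we include those variables in the response.

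For the law $\nu$ of a triple of discrete random vectors, define

$$\nu^\perp(a,w,z)=\nu(a\mid z)\,\nu(w,z),\qquad D(\nu)=\|\nu-\nu^\perp\|_1 .$$

Let $D(j,S,k,T)$ be this measure of conditional dependence for the triple

$$(X_k,\,W,\,Z),\qquad W=X_{\{j\}\cup\mathrm{Fa}(S)},\quad Z=X_{\mathrm{Pa}(k)\cup\mathrm{Fa}(T)}.\tag{2}$$

The three components may share coordinates. For sign order one we only use $T=\emptyset$.

**Assumption 3.1.** There are constants $m,\alpha\in(0,1]$ and $M,L<\infty$ such that:

- **(B1)** $\mathbb E\,\mathrm{Var}(g_j\mid X_S)\ge m$ whenever $S\subset\mathrm{Nd}(j)$, $|S|\le d$ and $\mathrm{Pa}(j)\not\subset S$.
- **(B2)** $\mathbb E\,e^{g_j}\le M$ for all $j$.
- **(B3)** $\mathbb E\,g_j^{-\alpha}\le L$ for all $j$ that have a child.

Proposition 4.2 shows that all three conditions follow from the assumptions of [1].

**Theorem 3.2.** *Under Assumption 3.1 there is $\gamma_*>0$, depending only on $(d,m,M,\alpha,L)$, such that the following hold for every causal ordering, every node $j$, and every set $S$ with $|S|<d$.*

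*(i) With $T$ ranging over sets of predecessors of $k$,*

$$\sum_{k\in V}\max_T D(j,S,k,T)^2\le2d^2(1+\log M).$$

*(ii) Suppose that $g_j$ has sign order at most $\ell$ and $S\subsetneq\mathrm{Pa}(j)$. Then there are $k\in\mathrm{Pa}(j)\setminus S$ and a set $T$ of at most $\ell-1$ predecessors of $k$ with $D(j,S,k,T)\ge2\gamma_*$.*

Thus a bounded number of nodes have a large statistic, and a missing parent is among them. All proofs are in the supplementary material.

## 4 Algorithm

The algorithm has three steps: 1) screening for candidate parent sets; 2) placing a node once a candidate removes its overdispersion; and 3) pruning that candidate to the parent set. The steps are interleaved, because screening uses the parents of nodes already placed.

Put $\mu=(21M)^{1/4}$, $B=\lceil24\mu^3/m\rceil$ and $Y_j=\min(X_j,B)$. The overdispersion score is

$$\widehat s(j,S)=\widehat{\mathbb E}\,\widehat{\mathrm{Var}}(Y_j\mid X_S)-\widehat{\mathbb E}\,Y_j ,\tag{3}$$

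where hats refer to the empirical law of $n$ independent samples. Likewise $\widehat D$ is $D$ applied to the empirical law of (2), formed with the estimated parent sets.

**Algorithm 1: Screened ODS$(\ell,\gamma)$.** Start with no node placed and with candidate families $\mathcal C_j=\{\emptyset\}$. Apply the following steps in any order, at most once for each choice of arguments.

- **Step 1.** Take an unplaced $j$, a set $S\in\mathcal C_j$ with $|S|<d$, a placed $k$, and a set $T$ of at most $\ell-1$ nodes placed before $k$. If $\widehat D(j,S,k,T)\ge\gamma$, add $S\cup\{k\}$ to $\mathcal C_j$.
- **Step 2.** Take an unplaced $j$ and $S\in\mathcal C_j$. If $\widehat s(j,S)<m/2$, append $j$ to the ordering $\widehat\pi$ and do Step 3.
- **Step 3.** Set $\widehat{\mathrm{Pa}}(j)=\{s\in S:\widehat s(j,S\setminus\{s\})\ge m/2\}$.

The run *completes* if it places all nodes. It then returns $\widehat\pi$ and the graph $\widehat G$.

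Since Step 2 checks every candidate, $\ell$ and $\gamma$ need not be known. The *adaptive algorithm* works in rounds $t=1,2,\dots$. In round $t$ it runs Algorithm 1 with parameters $(1,0)$ for $2^t$ operations. It also runs it with parameters $(\ell',2^{-i})$ for $2^{t-i}$ operations, for each $1\le\ell'\le d$ and $1\le i\le t$. It returns the output of the first run to complete, and it needs only $d$, $m$ and $M$.

### 4.1 Computational Complexity

Arithmetic operations have unit cost, and $O(\cdot)$ hides constants depending on $(d,m,M,\alpha,L)$. We first sort each column of the data, in $O(pn\log n)$ operations in total. Rows can then be grouped by any bounded set of columns in $O(n)$ operations, by radix sorting their ranks. Since $D(\nu)=2\sum(\nu-\nu^\perp)_+$ involves only the support of $\nu$, each value of $\widehat s$ or $\widehat D$ costs $O(n)$.

When the statistics are accurate, Theorem 3.2(i) keeps each $\mathcal C_j$ bounded. There are then $O(p)$ pairs $(j,S)$ and at most $p^\ell$ pairs $(k,T)$, for a total cost of $O(np^{\ell+1})$. Bucketing the pairs by their values on a few rows avoids most of these comparisons and saves a further power of $p$.

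### 4.2 Statistical Guarantees

An output is *correct* if $\widehat G=G$ and $\widehat\pi$ is a causal ordering of $G$.

**Theorem 4.1** (Recovery of the ordering and the DAG). *Consider a Poisson DAG model with at most $d$ parents per node.*

*(a) Assume (B1) and (B2). There are $C_1,c_1>0$, depending only on $(m,M)$, such that for $n\ge C_1^d$ the adaptive algorithm is correct with probability at least $1-p^{d+1}e^{-c_1n}$.*

*Now assume also (B3), and let all links have sign order at most $\ell$, where $1\le\ell\le d$. There are $C,c>0$, depending only on $(d,m,M,\alpha,L)$, such that:*

*(b) For $n\ge C$, with probability at least $1-2p^{2d}e^{-cn}$, the adaptive algorithm is correct and uses at most $Cnp^{\ell+1}$ operations after the initial sorting.*

*(c) Let $p\ge C$ and $n=\lceil C\log p\rceil$. With probability at least $1-p^{-c}$, a bucketed implementation of Algorithm 1, given $\ell$ and the model constants, is correct and uses at most $Cp^{\ell+1-c}$ operations in total. For monotone links this is $Cp^{2-c}$.*

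Part (a) is a short concentration argument. The main content is in (b) and (c).

The result of [1] assumes (B2) and the following condition.

- **(A1)** $\mathrm{Var}(g_j\mid X_S)>m$ almost surely, for every $S\subset V$ that omits a parent of $j$.

**Proposition 4.2.** *(i) Conditions (A1) and (B2) imply Assumption 3.1, with $\alpha=1/2$ and $L=1+8\mu^4/m^2$.*

*(ii) Let $g_j=\exp(\theta_j+\sum_{k\in\mathrm{Pa}(j)}\theta_{jk}X_k)$, where $|\theta_j|\le\bar\theta$ and $-\bar\theta\le\theta_{jk}\le-\underline\theta<0$. Then Assumption 3.1 holds with constants depending only on $(d,\underline\theta,\bar\theta)$.*

The maximum in-degree is at most $d_m$. By (i), all three parts of Theorem 4.1 therefore apply to every model covered by [1, Theorem 4.2], with $\ell=d$ at worst. By (ii), the log-linear models with negative weights simulated in [1] are learned from $O(\log p)$ samples in subquadratic time, with no incoherence condition.

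The gains in (b) and (c) concern the dependence on $p$. Our bound on $1/\gamma_*$ is slightly more than doubly exponential in $d$, so $C$ is large and $c$ is small. For log-linear models that satisfy incoherence, [3] has a much better dependence on $d$.

## 5 Lower Bounds

A *statistical query algorithm of tolerance $\tau$* [17] submits functions $h$ with $|h|\le1$ and receives arbitrary answers within $\tau$ of $\mathbb Eh(X)$. Our analysis of Algorithm 1 uses only that marginals of bounded dimension are known to constant $\ell_1$ accuracy. By (B2), each such marginal takes a bounded number of queries. So Algorithm 1 with parameters $(\ell,\gamma_*)$ can be run with $O(p^{\ell+1})$ queries of constant tolerance.

**Theorem 5.1.** *Consider procedures that return a causal ordering with probability at least $2/3$ for every model in a class.*

*(i) They need $n=\Omega(\log p)$ samples, even when $d=1$, the links are monotone, and Assumption 3.1 holds with absolute constants.*

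*(ii) For each $d$ there is $m>0$ with the following property. For $1\le\ell\le d$, consider the models with at most $d$ parents per node and sign order at most $\ell$ that satisfy Assumption 3.1 with this $m$ and $(M,\alpha,L)=(e^3,1,2)$. A statistical query algorithm of tolerance $\tau$ needs at least $\tau^2\lfloor p/(2\ell+1)\rfloor^{\ell}/18$ queries for this class.*

The sample size in Theorem 4.1 is thus optimal in $p$. For statistical query algorithms, the sign order determines the complexity up to one factor of $p$, and without a restriction on the links the exponent must grow with $d$. We leave the remaining factor of $p$ open.

# Supplementary Material

Under (B2), $\mathbb E2^{X_j}=\mathbb Ee^{g_j}\le M$. Also $x^4\le21\cdot2^x$ for integers $x\ge0$. The inequalities of Markov and Jensen give

$$\mathbb P(X_j>t),\ \mathbb P(g_j>t)\le M2^{-t},\qquad \mathbb EX_j\le\log M,\qquad \|g_j\|_{L^4}\le\|X_j\|_{L^4}\le\mu.\tag{4}$$

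## A Proof of Theorem 3.2

*Proof of (i).* Let $X_{<k}$ be the vector of predecessors of $k$. The vector $Z$ in (2) is part of $X_{<k}$ and contains $X_{\mathrm{Pa}(k)}$, so the conditional entropies satisfy $H(X_k\mid Z)=H(X_k\mid X_{<k})$. Pinsker's inequality $\|\nu-\nu^\perp\|_1^2\le2\,\mathrm{KL}(\nu\|\nu^\perp)$ gives

$$\tfrac12D(j,S,k,T)^2\le H(X_k\mid Z)-H(X_k\mid W,Z)\le I(X_k;W\mid X_{<k}).$$

The right side does not depend on $T$. By the chain rule, its sum over $k$ is $H(W)$.

The vector $W$ has at most $1+(d-1)(d+1)=d^2$ coordinates. Comparing with the mass function $2^{-x-1}$ gives $H(X_v)\le(1+\mathbb EX_v)\log2\le1+\log M$ for each of them. ∎

*Proof of (ii).* By (B3) and induction along the ordering, every configuration of the nodes that have children has positive probability, and their links are positive everywhere. Hence, for $Q\subset\mathrm{Pa}(j)$, the law $\mathbb P^{x_Q}$ has density

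$$w_Q=\prod_{s\in Q}\frac{\mathbf 1(X_s=x_s)}{f_s(x_s\mid X_{\mathrm{Pa}(s)})}\tag{5}$$

with respect to $\mathbb P$. Define

$$b=\Big\lceil\log_2\frac{16(d+3)M\mu^4}{m^2}\Big\rceil,\qquad \kappa=\frac{me^{-b}}{2(b+1)^{d+2}},\qquad \eta=\frac{\kappa}{2d^2},$$

$$\Lambda=b(M+eL),\qquad \rho=(\eta/\Lambda)^{(1+b/\alpha)^d},\qquad \gamma_*=\frac{\kappa\rho}{4d}.$$

We use two propositions, proved below.

**Proposition A.1.** *There are a set $R$ with $S\subset R\subset\mathrm{Pa}(j)$ and $|R\setminus S|\le\ell$, and a vector $x_R\in\{0,\dots,b\}^R$, such that*

$$|\mathbb P^{x_R}(X_j=0)-\mathbb P^{x_S}(X_j=0)|\ge\kappa.$$

**Proposition A.2.** *For such $R$ and $x_R$ there are events $\mathcal G_s$, $s\in R$, with $\mathcal G_s$ determined by $X_{\mathrm{Pa}(s)}$, such that for every $Q\subset R$,*

$$\prod_{s\in Q}\frac{\mathbf 1_{\mathcal G_s}}{f_s(x_s\mid X_{\mathrm{Pa}(s)})}\le\frac1\rho,\qquad \mathbb P^{x_Q}\Big(\bigcap_{s\in R}\mathcal G_s\Big)\ge1-d\eta .$$

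Add the elements of $R\setminus S$ to $S$ one at a time, in causal order. By Proposition A.1, some step changes the probability of $X_j=0$ by at least $\kappa/d$. Let $k$ be the node added at that step, let $T$ be the set of nodes added earlier, and put $Q=S\cup T$. Then

$$|\mathbb P^{x_{Q\cup\{k\}}}(X_j=0)-\mathbb P^{x_Q}(X_j=0)|\ge\kappa/d.\tag{6}$$

Let $\mathcal G=\bigcap_{s\in Q\cup\{k\}}\mathcal G_s$ and define

$$\varphi(a,W,Z)=\mathbf 1(X_j=0)\,\mathbf 1_{\mathcal G}\,w_Q\,\frac{\mathbf 1(a=x_k)}{f_k(x_k\mid X_{\mathrm{Pa}(k)})}.$$

Every variable used on the right is a coordinate of $W$ or $Z$, and $0\le\varphi\le1/\rho$.

Let $\nu$ be the law of (2). By (5), the mean of $\varphi$ under $\nu$ is $\mathbb P^{x_{Q\cup\{k\}}}(X_j=0,\mathcal G)$. Under $\nu^\perp$, the pair $(W,Z)$ keeps its law and $a$ is redrawn from $f_k(\cdot\mid X_{\mathrm{Pa}(k)})$. This is so even if $X_k$ is a coordinate of $W$. The last factor of $\varphi$ then averages to one, and the mean is $\mathbb P^{x_Q}(X_j=0,\mathcal G)$.

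Intersecting with $\mathcal G$ lowers each probability in (6) by an amount in $[0,d\eta]$. The two means therefore differ by at least $\kappa/d-d\eta=\kappa/(2d)$. Hence $D(\nu)\ge\rho\kappa/(2d)=2\gamma_*$. ∎

### A.1 Proof of Proposition A.1

Let $k$ be the last element of $\mathrm{Pa}(j)\setminus S$ in the ordering. Put $Q=S\cup T_k$ and $U=\mathrm{Pa}(j)\setminus(Q\cup\{k\})$. Every node of $U$ precedes $k$.

Let $X_k'$ be a conditionally independent copy of $X_k$ given $X_{\mathrm{Pa}(j)\setminus\{k\}}$, and let $g_j'$ be the rate computed with $X_k'$. By (B1), $\mathbb E(g_j-g_j')^2\ge2m$.

Let $\mathcal E$ be the event that $g_j$, $g_j'$, $X_k'$ and all coordinates of $X_{\mathrm{Pa}(j)}$ are at most $b$. By (4), $\mathbb P(\mathcal E^c)\le(d+3)M2^{-b}\le m^2/(16\mu^4)$. By Cauchy–Schwarz,

$$\mathbb E[(g_j-g_j')^2\mathbf 1_{\mathcal E^c}]\le4\mu^2\,\mathbb P(\mathcal E^c)^{1/2}\le m .$$

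On $\mathcal E$ we have $(g_j-g_j')^2\le be^b|e^{-g_j}-e^{-g_j'}|$. Therefore

$$\mathbb E\big[|e^{-g_j}-e^{-g_j'}|\mathbf 1_{\mathcal E}\big]\ge me^{-b}/b.$$

On $\mathcal E$, the vector $(X_Q,X_k,X_k')$ takes at most $(b+1)^{d+1}$ values. For one such value $(x_Q,a,a')$,

$$\sum_u\mathbb P(X_Q=x_Q,X_U=u)\,|\Delta(u)|\ge2\kappa,\qquad \Delta(u)=e^{-g_j(x_Q,u,a)}-e^{-g_j(x_Q,u,a')}.\tag{7}$$

Since $U$ precedes $k$, an intervention on $k$ does not change the law of $X_U$. Thus

$$\mathbb P^{(x_Q,a)}(X_j=0)-\mathbb P^{(x_Q,a')}(X_j=0)=\sum_u\mathbb P^{x_Q}(X_U=u)\,\Delta(u).\tag{8}$$

Because $T_k\subset Q$, no two terms of (8) have opposite signs. Moreover $\mathbb P^{x_Q}(X_U=u)\ge\mathbb P(X_Q=x_Q,X_U=u)$, since the intervention deletes factors of (1) that are at most one. By (7), the absolute value of (8) is at least $2\kappa$.

One of the two probabilities on the left of (8) therefore differs from $\mathbb P^{x_S}(X_j=0)$ by at least $\kappa$. Take $R=Q\cup\{k\}$. ∎

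### A.2 Proof of Proposition A.2

List $R$ in causal order as $s_1,s_2,\dots$, and put $F_i=f_{s_i}(x_{s_i}\mid X_{\mathrm{Pa}(s_i)})$. For a count $x\le b$ and a rate $g>0$,

$$(x!\,e^gg^{-x})^{\alpha/b}\le b\,e^g\max(1,g^{-\alpha})\le b\,(e^g+e\,g^{-\alpha}).$$

By (B2), (B3) and Markov's inequality, $\mathbb P(F_i<\tau)\le\Lambda\tau^{\alpha/b}$ for all $\tau>0$. Define

$$\rho_0=1,\qquad \tau_i=(\eta\rho_{i-1}/\Lambda)^{b/\alpha},\qquad \rho_i=\rho_{i-1}\tau_i,\qquad \mathcal G_{s_i}=\{F_i\ge\tau_i\}.$$

Each $\tau_i$ is at most one. Since $\eta\rho_i/\Lambda=(\eta\rho_{i-1}/\Lambda)^{1+b/\alpha}$, we have $\rho_d\ge\rho$. This gives the first bound.

For the second, consider the event that $i$ is the first index at which $\mathcal G_{s_i}$ fails. It depends only on the predecessors of $s_i$. Under $\mathbb P^{x_Q}$, their law has density $w_{Q\cap\{s_1,\dots,s_{i-1}\}}$, which is at most $1/\rho_{i-1}$ on this event. The event therefore has $\mathbb P^{x_Q}$-probability at most $\Lambda\tau_i^{\alpha/b}/\rho_{i-1}=\eta$. Sum over $i$. ∎

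## B Proof of Theorem 4.1

Write $\mathbb P_U$ and $\widehat{\mathbb P}_U$ for the true and empirical laws of $X_U$. We use two propositions, proved below.

**Proposition B.1.** *Assume (B2). Let $1\le|U|\le r$ and $0<\varepsilon\le1$. If*

$$n\ge N(r,\varepsilon):=16\varepsilon^{-2}\big[e(1+\log_2(8M/\varepsilon))\big]^r,$$

*then $\|\widehat{\mathbb P}_U-\mathbb P_U\|_1\le\varepsilon$ with probability at least $1-e^{-n\varepsilon^2/8}$.*

**Proposition B.2.** *Assume (B2). For $S\subset\mathrm{Nd}(j)$,*

$$|\widehat s(j,S)-\mathbb E\,\mathrm{Var}(g_j\mid X_S)|\le m/8+B^2\|\widehat{\mathbb P}_{S\cup\{j\}}-\mathbb P_{S\cup\{j\}}\|_1 .$$

*Also $|D(\nu)-D(\nu')|\le4\|\nu-\nu'\|_1$ for all laws $\nu,\nu'$.*

*Proof of (a).* Let $\xi_1$ be the event that all marginals on at most $d+1$ nodes have $\ell_1$ error at most $\varepsilon_1=m/(8B^2)$. If $n\ge N(d+1,\varepsilon_1)$, then $\mathbb P(\xi_1^c)\le p^{d+1}e^{-n\varepsilon_1^2/8}$. Note that $N(d+1,\varepsilon_1)\le C_1^d$ for a suitable $C_1(m,M)$.

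On $\xi_1$, Proposition B.2 and (B1) show that, for $S\subset\mathrm{Nd}(j)$ with $|S|\le d$,

$$\widehat s(j,S)<m/2\iff\mathrm{Pa}(j)\subset S.\tag{9}$$

Consider a run with any parameters. Suppose that every node placed so far follows its parents and has the correct parent set. Then an unplaced node $j$ has no placed descendant, so (9) applies to its candidates and their subsets. Step 2 therefore places $j$ only after its parents, and Step 3 returns exactly $\mathrm{Pa}(j)$. By induction, every completed run is correct.

With $\gamma=0$, every set of at most $d$ placed nodes becomes a candidate. While unplaced nodes remain, one of them has all its parents placed. So this run completes, and the adaptive algorithm returns a correct output. ∎

*Proof of (b).* There are at most $p^{2d}$ quadruples $(j,S,k,T)$ with $|S|,|T|\le d-1$, $j\notin S$ and $k\notin T$. For each, the triple (2) formed with the true parent sets involves at most $r=3d^2$ nodes.

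Let $\xi_2$ be the event that all these marginals have $\ell_1$ error at most $\gamma_*/16$. By Proposition B.1, $\xi_1\cap\xi_2$ has the stated probability. On this event the estimated parent sets are correct, and $|\widehat D-D|\le\gamma_*/4$ in every test. Consider a run with parameters $(\ell,\gamma)$, where $\gamma_*/2<\gamma\le\gamma_*$.

*The run completes.* Otherwise it stops with some unplaced $j$ whose parents are all placed. Let $S$ be maximal among the members of $\mathcal C_j$ contained in $\mathrm{Pa}(j)$. By (9), $S\ne\mathrm{Pa}(j)$. Extend the list of placed nodes to a causal ordering and apply Theorem 3.2(ii). It gives $k\in\mathrm{Pa}(j)\setminus S$ and an admissible $T$ with $\widehat D\ge2\gamma_*-\gamma_*/4\ge\gamma$. Then $S\cup\{k\}\in\mathcal C_j$, which contradicts maximality.

*The run is fast.* A successful test in Step 1 has $D\ge\gamma_*/4$. Apply Theorem 3.2(i) to the final ordering. For each $(j,S)$, at most

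$$K_*=32d^2(1+\log M)/\gamma_*^2$$

nodes $k$ have such a test. Hence $|\mathcal C_j|\le(1+K_*)^d$. Keeping untested arguments in a queue, the run takes $O(np^{\ell+1})$ operations, as counted in Section 4.1.

Finally, choose $i$ with $\gamma_*/2<2^{-i}\le\gamma_*$. Round $t$ of the adaptive algorithm costs $O(2^t)$ and gives $2^{t-i}$ operations to the run $(\ell,2^{-i})$. Adaptation therefore costs only a constant factor. ∎

*Proof of (c).* Run Algorithm 1 with parameters $(\ell,\gamma_*)$ on the first half of the sample. Perform each test as soon as its arguments are available, and apply pending successful tests in lexicographic order. The run then depends only on which tests succeed. For large $C$, the event $\xi_1\cap\xi_2$ holds for this half with probability at least $1-1/p$. Condition on such a first half. We use the second half to skip most unsuccessful tests.

*The filter.* Put $\varepsilon=\gamma_*/64$, choose an integer $B'\ge1$ with $2rM2^{-B'}\le\varepsilon$, and let

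$$t=\Big\lfloor\frac{\log p}{4r\log(B'+1)}\Big\rfloor .$$

For large $p$ we have $t\ge N(r,\varepsilon)$ and $e^{-t\varepsilon^2/8}\le p^{-\theta}$, for a constant $\theta\in(0,1)$. Take $J=\lceil(2d+1)/\theta\rceil$ disjoint blocks of $t$ rows from the second half, which is possible for large $C$. Cap all counts in these blocks at $B'$.

Capping does not increase $\ell_1$ distances, and by (4) it moves each true marginal by at most $\varepsilon$. So for a fixed quadruple, the statistic computed from one block is within $8\varepsilon=\gamma_*/8$ of $D$ with probability at least $1-p^{-\theta}$. *Flag* a quadruple if its statistic is at least $\gamma_*/2$ in some block. Perform Step 1 only for flagged quadruples.

*No successful test is lost.* A successful test has $D\ge3\gamma_*/4$, so it is unflagged with probability at most $p^{-\theta J}\le p^{-2d-1}$. With probability at least $1-1/p$, all successful tests are flagged and the run is unchanged.

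*Few tests are flagged.* Given the first half, the unfiltered run examines a fixed set of $O(p^{\ell+1})$ quadruples. By Theorem 3.2(i), only $O(p^\ell)$ of them have $D\ge\gamma_*/4$. Each of the others is flagged with probability at most $Jp^{-\theta}$. By Markov's inequality, $O(p^{\ell+1-\theta/2})$ quadruples are flagged, except with probability $p^{-\theta/2}$.

*Flagged tests can be listed quickly.* In one block, call the capped values of $W$ the *pattern* of $(j,S)$, and call those of $(X_k,Z)$ the pattern of $(k,T)$. Pad patterns with zero columns to width $r$. There are at most $(B'+1)^{rt}\le p^{1/4}$ patterns of each kind, and the block statistic depends only on the two patterns.

For each block, store the available pairs of each kind in buckets indexed by pattern. Delete the pairs $(j,S)$ when $j$ is placed. When a new pair becomes available, compute the block statistic once for each bucket of the other kind, and list the members of the buckets that reach $\gamma_*/2$.

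There are $O(p^\ell)$ pairs, so scanning the buckets costs $O(p^{\ell+1/4}\log p)$. Each flagged quadruple is listed at most $J$ times and costs $O(\log p)$ to process. The total is $O(p^{\ell+1-\theta/2}\log p)$, which proves (c) for any $c\le\theta/3$ and large $C$. ∎

### B.1 Proof of Proposition B.1

Let $u=|U|$ and $t=\log_2(8M/\varepsilon)$. By convexity, $\mathbb E\,2^{u^{-1}\sum_{v\in U}X_v}\le M$. The set $A=\{x_U:\sum_vx_v\le ut\}$ therefore has probability at least $1-\varepsilon/8$. Its size is $\binom{\lfloor ut\rfloor+u}{u}\le[e(1+t)]^u$. Applying Cauchy–Schwarz on $A$,

$$\mathbb E\|\widehat{\mathbb P}_U-\mathbb P_U\|_1\le\sqrt{|A|/n}+2\,\mathbb P_U(A^c)\le\varepsilon/2 .$$

Changing one sample changes the distance by at most $2/n$. By McDiarmid's bounded differences inequality, the distance exceeds its mean by $\varepsilon/2$ with probability at most $e^{-n\varepsilon^2/8}$. ∎

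### B.2 Proof of Proposition B.2

Given $X_{\mathrm{Nd}(j)}$, the variable $X_j$ has mean and variance $g_j$. As in [1], the law of total variance gives

$$\mathbb E\,\mathrm{Var}(X_j\mid X_S)-\mathbb EX_j=\mathbb E\,\mathrm{Var}(g_j\mid X_S).$$

By (4), $\|X_j-Y_j\|_{L^2}\le\mu^2/B$. Subtracting a conditional mean is a contraction in $L^2$. Replacing $X_j$ by $Y_j$ therefore changes the left side by at most $2\mu^3/B+\mu^2/B\le m/8$.

Under any law, the truncated score is the minimum of $\mathbb E[(Y_j-h(X_S))^2-Y_j]$ over functions $h$ with values in $[0,B]$. The integrand has absolute value at most $B^2$. This proves the first claim.

For the second, let $\delta=\|\nu-\nu'\|_1$, and define conditional laws arbitrarily on null events. Then

$$\|\nu^\perp-\nu'^\perp\|_1\le\sum_{w,z}|\nu(w,z)-\nu'(w,z)|+\sum_{a,z}|\nu'(z)\nu(a\mid z)-\nu'(a,z)|.$$

The first sum is at most $\delta$. Adding and subtracting $\nu(a,z)$ bounds the second by $2\delta$. The triangle inequality gives $|D(\nu)-D(\nu')|\le4\delta$. ∎

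## C Proof of Proposition 4.2

*Proof of (i).* Taking expectations in (A1) gives (B1). For (B3), let $s$ have a child $j$, and put $S=(\mathrm{Pa}(j)\cup\mathrm{Pa}(s))\setminus\{s\}$. Let $X_s'$ be a conditionally independent copy of $X_s$ given $X_S$, and let $g_j'$ be the corresponding rate.

The event $F=\{g_s\le t\}$ is determined by $X_{\mathrm{Pa}(s)}$, so

$$\mathbb P(F,\,X_s\ne X_s')\le2\,\mathbb P(F,\,X_s\ne0)\le2t\,\mathbb P(F).$$

By (A1) and Cauchy–Schwarz,

$$2m\,\mathbb P(F)\le\mathbb E[(g_j-g_j')^2\mathbf 1_F]\le4\mu^2\sqrt{2t\,\mathbb P(F)} .$$

Thus $\mathbb P(g_s\le t)\le8\mu^4t/m^2$. It follows that

$$\mathbb Eg_s^{-1/2}\le1+\int_1^\infty\mathbb P(g_s\le u^{-2})\,du\le1+8\mu^4/m^2.\qquad∎$$

*Proof of (ii).* All rates are at most $e^{\bar\theta}$, so (B2) holds with $M=\exp(e^{\bar\theta})$. With $\alpha=\min\{1,(\log2)/(d\bar\theta)\}$, convexity gives

$$\mathbb Eg_j^{-\alpha}\le e^{\bar\theta}\,\mathbb E\,2^{d^{-1}\sum_{k\in\mathrm{Pa}(j)}X_k}\le e^{\bar\theta}M.$$

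For (B1), take $k\in\mathrm{Pa}(j)\setminus S$ and put $R=S\cup\mathrm{Pa}(j)\cup\mathrm{Pa}(k)$, so that $|R|\le3d$. Consider the events $\{X_R=0\}$ and $\{X_k=1,\ X_{R\setminus\{k\}}=0\}$. Conditioning in causal order shows that each has probability at least $q=\exp(-\bar\theta-3de^{\bar\theta})$.

Both events have $X_S=0$. The rate $g_j$ is constant on each, and its two values differ by at least $\Delta=e^{-\bar\theta}(1-e^{-\underline\theta})$. Hence $\mathbb E\,\mathrm{Var}(g_j\mid X_S)\ge q\Delta^2/2$. ∎

## D Proof of Theorem 5.1

*Proof of (i).* Form $\lfloor p/2\rfloor$ disjoint pairs and orient them independently at random. In each pair the parent $X$ has rate $1$ and the child has rate $1+\mathbf 1(X>0)$. Any remaining node is isolated with rate $1$. Assumption 3.1 holds with $(m,M,\alpha,L)=(1/5,e^2,1,1)$.

The two laws $\nu,\nu'$ of a pair have affinity $a=\sum\sqrt{\nu\nu'}\in(0,1)$. By Cauchy–Schwarz, the Bayes error for one orientation is

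$$\tfrac12\sum\min(\nu^{\otimes n},\nu'^{\otimes n})\ge a^{2n}/4.$$

The posterior is a product over the pairs, so the probability of orienting all of them correctly is at most $(1-a^{2n}/4)^{\lfloor p/2\rfloor}$. This reaches $2/3$ only if $n=\Omega(\log p)$. ∎

*Proof of (ii).* Let $\sigma(x)=1$ for $x\in\{1,2\}$ and $\sigma(x)=-1$ otherwise, and put $\chi_R=\prod_{v\in R}\sigma(X_v)$. The function $e^{-\lambda}(\lambda+\lambda^2/2)$ exceeds $1/2$ at $\lambda=1$ and is below $1/2$ at $\lambda=1/2$ and at $\lambda=3$. So there are two distinct rates $\lambda_{-1},\lambda_{1}\in[1/2,3]$ under each of which $\sigma$ is a uniform sign.

*The models.* Let $K=\lfloor p/(2\ell+1)\rfloor$. Take disjoint groups $I_1,\dots,I_\ell,J_1,\dots,J_{\ell-1},U,U'$ of $K$ nodes each. All nodes outside $U\cup U'$ have no parents and have rate $\lambda_1$. For $i\in\{1,\dots,K\}^\ell$, define two sets:

- $I(i)$ consists of the $i_h$-th node of $I_h$ for each $h\le\ell$.
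- $J(i)$ consists of the $i_h$-th node of $J_h$ for each $h<\ell$, together with the $i_\ell$-th node of $U$.

In the model $\mathbb P_i$, every node of $U$ has parents $I(i)$ and rate $\lambda_{\chi_{I(i)}}$. Every node of $U'$ has parents $J(i)$ and rate $\lambda_{\chi_{J(i)}}$. The model $\mathbb P_i'$ exchanges the roles of $U$ and $U'$. These two models have no causal ordering in common, since they order the $i_\ell$-th nodes of $U$ and $U'$ oppositely.

Each node has at most $\ell$ parents, so the sign order is at most $\ell$. Conditions (B2) and (B3) follow from the range of the rates. Each quantity in (B1) is positive, because the law has full support and changing the sign of any parent changes the rate. That quantity is determined by the submodel on $j$, $S$ and their ancestors, which has at most $3d+1$ nodes. Up to relabeling there are finitely many such submodels over all $p$, so (B1) holds with some $m(d)>0$.

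*The reference law.* Under $\mathbb P_0$, draw independent uniform signs $s,t$. Given these, let all nodes be independent, with rate $\lambda_s$ on $U$, rate $\lambda_t$ on $U'$, and rate $\lambda_1$ elsewhere. Then $s$, $t$ and all the $\sigma(X_v)$ are independent uniform signs. The law with density

$$1+\phi_i=(1+s\chi_{I(i)})(1+t\chi_{J(i)})$$

with respect to $\mathbb P_0$ has $X$-marginal $\mathbb P_i$. The functions $\phi_i$ are pairwise orthogonal in $L^2(\mathbb P_0)$ and have squared norm $3$. For a query $h$, Bessel's inequality gives

$$\sum_i(\mathbb E_ih-\mathbb E_0h)^2=\sum_i(\mathbb E_0h\phi_i)^2\le3 .$$

So $\mathbb E_0h$ is a valid answer under $\mathbb P_i$ for all but $3/\tau^2$ indices $i$. The same holds for the models $\mathbb P_i'$.

*Conclusion.* Let the oracle answer $\mathbb E_0h$ whenever this is valid. Fix the random bits of an algorithm that makes at most $q$ queries. For all but $6q/\tau^2$ indices $i$, it receives the same answers under $\mathbb P_i$ and $\mathbb P_i'$, and so it fails on at least one of them. Its success probability, averaged over the $2K^\ell$ models and the random bits, is at most $1/2+3q/(\tau^2K^\ell)$. This reaches $2/3$ only if $q\ge\tau^2K^\ell/18$. ∎
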